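# Identification of the 2D Cahn–Hilliard–Oberbeck–Boussinesq System from One Localized Heat Source and One Thermometer

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider nonisothermal viscous two-phase flows in a smooth bounded planar container with insulated no-slip walls and nonzero thermal buoyancy. We construct an arbitrarily small heat source, supported in an arbitrarily small disc and preceded by a pause, for which the temperature history at a single point determines the container, nine material constants, and the entire state of the flow. The source does not depend on these unknowns, and the flow may have any finite energy. Gravity is assumed known, and the containers being compared must share a connected region containing the heater and the thermometer. For a fixed container and fluid, we show that a generic heat source makes the state observable from one point, and that a generic time-periodic source makes this point a determining node. These are uniqueness results, and no stability rate is claimed.

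**2020 Mathematics Subject Classification.** 35R30, 35Q35, 93B07, 76D55.

**Keywords.** Cahn–Hilliard equation, Oberbeck–Boussinesq system, observability, universal input, determining nodes, inverse problems.

## 1. Introduction

An optimal control for a two-phase flow can be computed only if the state of the flow and the material constants are known. The velocity and the composition inside a mixture are hard to measure, whereas a temperature is easy to record. This paper asks how much can be learned from one thermometer.

We study the model for which Peralta [19] developed the theory of distributed optimal control:

$$
\begin{cases}
\partial_t\phi+u\cdot\nabla\phi=m\Delta\mu,\qquad \mu=-\alpha\Delta\phi+\phi^3-\phi+l_{\rm c}\theta,\\
\partial_tu+(u\cdot\nabla)u-\nu\Delta u+\nabla p=\mathcal K(\mu-l_{\rm c}\theta)\nabla\phi+(\alpha_1+\alpha_2\phi+\alpha_3\theta)g+y,\\
\operatorname{div}u=0,\\
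\partial_t(\theta-l_{\rm h}\phi)+u\cdot\nabla(\theta-l_{\rm h}\phi)-\kappa\Delta\theta=g\cdot u+z
\end{cases}\tag{1.1}
$$

in a domain $\Omega\subset\mathbb R^2$, with

$$
\partial_n\phi=\partial_n\Delta\phi=\partial_n\theta=0,\qquad u=0\qquad\text{on }\Gamma=\partial\Omega.\tag{1.2}
$$

Here $\phi$ is the order parameter, $\mu$ the chemical potential, $u$ the velocity and $\theta$ the temperature. The heat source $z$ acts in an open set $\omega_{\rm h}\subset\Omega$. We take the body force $y$ to be zero, except in Corollary 6.4. The gravity vector $g\neq0$ is fixed and known. The constant $\alpha_1$ affects only the pressure and will be ignored.

A *configuration* is a pair $(\Omega,\Lambda)$, where $\Omega$ is bounded, connected and of class $C^\infty$, and

$$
\Lambda=(m,\alpha,\nu,\kappa,\mathcal K,l_{\rm c},l_{\rm h},\alpha_2,\alpha_3)\in(0,\infty)^7\times\mathbb R\times(\mathbb R\setminus\{0\}).
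$$

Let us define the heat source. Fix an open disc $D$ and times $t_1<t_2$. Take a countable dense set $\mathcal D\subset C_c^\infty(D)$ with $\Delta\mathcal D\subset\mathcal D$. Take also a countable family of cutoffs in $C_c^\infty(t_1,t_2)$ such that on each compact subinterval one of them equals $1$. List the pairs consisting of a cutoff and an element of $\mathcal D$ in a sequence $(\zeta_k,d_k)$ in which every pair occurs infinitely often. The *probing signal* is

$$
z_*(t,x):=\sum_{k=1}^\infty N_k^{-4}\cos(N_kt)\,\zeta_k(t)\,d_k(x),\qquad N_0:=1,\quad N_k:=\exp\big(N_{k-1}+\|\zeta_kd_k\|_{C^k}\big).\tag{1.3}
$$

It is of class $C^3$ in time with values in $C^\infty(\mathbb R^2)$, and it vanishes outside $(t_1,t_2)\times D$.

**Theorem 1.1.** *Let $t_0<t_1<t_2$, $x_*\notin\overline D$ and $\varepsilon\neq0$. Let $(\Omega,\Lambda)$ and $(\tilde\Omega,\tilde\Lambda)$ be configurations such that $\overline D\cup\{x_*\}$ lies in one connected component of $\Omega\cap\tilde\Omega$. Let $(\phi,u,\theta)$ and $(\tilde\phi,\tilde u,\tilde\theta)$ be corresponding finite-energy weak solutions of (1.1)–(1.2) on $(t_0,t_2)$, with $z=\varepsilon z_*$. If*

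$$
\theta(t,x_*)=\tilde\theta(t,x_*)\qquad\text{for all }t\in(t_1,t_2),
$$

*then $\Omega=\tilde\Omega$, $\Lambda=\tilde\Lambda$, and $(\phi,u,\theta)=(\tilde\phi,\tilde u,\tilde\theta)$ on $[t_1,t_2]\times\Omega$.*

Since $D$ can be any small disc in $\omega_{\rm h}$, the thermometer may be placed anywhere in the container. The container may have holes, and their number need not be known.

For a fixed configuration, observability is the typical situation. Given $T>0$ and $-\infty\le a_{\rm h}<0<b_{\rm h}\le\infty$, let $Z_{\rm ad}$ be the set of $z\in L^2((0,T)\times\omega_{\rm h})$ with $a_{\rm h}\le z\le b_{\rm h}$ a.e., endowed with the $L^2$ metric.

**Theorem 1.2.** *Fix a configuration, a nonempty open set $\omega_{\rm h}\subset\Omega$ and a point $x_*\in\Omega$. There is a dense $G_\delta$ subset of $Z_{\rm ad}$ whose elements $z$ have the following properties.*

(i) *If two weak solutions on $(0,T)$ with source $z$ satisfy $\theta(\cdot,x_*)=\tilde\theta(\cdot,x_*)$ a.e. on a nonempty open interval $J$, then they coincide on $\overline J\times\Omega$. In particular, the readings on any interval $(0,\delta)$ determine the initial data.*

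(ii) *Extend $z$ with period $T$. If two weak solutions on $(0,\infty)$ satisfy $\int_t^{t+T}|\theta(s,x_*)-\tilde\theta(s,x_*)|\,{\rm d}s\to0$ as $t\to\infty$, then*

$$
\|\phi(t)-\tilde\phi(t)\|_{H^1}+\|u(t)-\tilde u(t)\|_{L^2}+\|\theta(t)-\tilde\theta(t)\|_{L^2}\to0.
$$

Some condition on $z$ is necessary. If $\Omega$ and $z$ are symmetric about the vertical line through $x_*$, then a solution and its mirror image give the same readings. The effect is also nonlinear, because an additive input has no influence on the observability of a linear system.

Charney, Halem and Jastrow [5] suggested that temperature data suffice to infer the other variables of a buoyant flow. This was proved for convection in porous media and for a planetary geostrophic model by Farhat, Lunasin and Titi [8, 9], using sufficiently fine measurements throughout the domain. For Boussinesq flows, reconstruction from temperature alone can fail, see the computations in [1, 2]. Determining nodes for the Navier–Stokes equations go back to Foias and Temam [10], and the bound on their number in [14] grows with the Grashof number. For point measurements on finite-dimensional attractors we refer to [16]. Theorem 1.2 needs one temperature node for every configuration, at the price of a generic source, which can be arbitrarily weak.

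An obstacle in a Boussinesq fluid is identified from boundary data in [6], and Cahn–Hilliard coefficients are identified from distributed observations of the phase in [4]. We are not aware of an earlier result in which one scalar time series determines an arbitrary finite-energy state of a nonlinear viscous flow in two dimensions.

The proof uses several known ideas. For analytic finite-dimensional systems, Sussmann [20] showed that one input can distinguish all distinguishable states. The calculus in Section 4 is an infinite-dimensional counterpart of the observation space of Hermann and Krener [12]. Infinitely many experiments have been encoded in a single source for linear equations in [11, 15]. The action of a local force at a distance through the pressure is central to the recent controllability theorems [13, 17]. For control through buoyancy, see [18].

Our argument proceeds as follows. The Fourier coefficients of a known signal at the frequencies $N_k$ reveal its derivatives along certain vector fields on the state space. These derivatives are again known signals, so the procedure can be iterated within the same experiment. Buoyancy creates a potential flow that reaches the thermometer instantly and encodes the container. Its first correction depends on $\phi$ and $u$ inside $D$. The latent heat and the capillary stress then allow us to separate these fields and the constants. Finally, spatial analyticity during the pause carries the information from $D$ to $\Omega$.

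Section 2 fixes the functional setting, and Section 3 gives the regularity of the state. Section 4 analyzes the linearized system at high frequency. Theorem 1.1 is proved in Section 5, along with a version for single-phase flows. Section 6 contains the proof of Theorem 1.2 and an application to optimal control.

## 2. Preliminaries

As in [19], let $X=L^2(\Omega)$ and $Y=H^1(\Omega)$. Let $H$ and $V$ be the usual solenoidal subspaces of $L^2(\Omega)^2$ and $H_0^1(\Omega)^2$, and let $P$ be the orthogonal projection onto $H$. Denote the Stokes operator by $A_S$ and the Neumann realization of $-\Delta$ by $A_N$, and put $Y^s=D((I+A_N)^{s/2})$. We write $\langle f\rangle$ for the mean of $f$, and

$$
a^\perp=(-a_2,a_1),\qquad a\times b=a^\perp\cdot b,\qquad \nabla^\perp f=(\nabla f)^\perp,\qquad \operatorname{curl}u=\partial_1u_2-\partial_2u_1.
$$

Linear problems are complexified when convenient.

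We use the unknown $U=(\phi,u,h)$, where $h=\theta-l_{\rm h}\phi$, and the spaces

$$
\begin{gathered}
\mathcal H=Y\times H\times X,\qquad \mathcal V=Y^3\times V\times Y,\qquad \mathcal V'=Y^*\times V^*\times Y^*,\\
\mathcal W(J)=L^2(J;\mathcal V)\cap H^1(J;\mathcal V'),\\
\mathcal S(J)=L^2(J;Y^4\times D(A_S)\times Y^2)\cap H^1(J;X\times H\times X),
\end{gathered}
$$

where $J$ is a bounded open interval. Then $\mathcal W(J)\subset C(\overline J;\mathcal H)$ and $\mathcal S(J)\subset C(\overline J;Y^2\times V\times Y)$. We denote by $\mathcal C(J)$ the Fréchet space of functions, or triples, all of whose spatial derivatives are bounded on compact subsets of $J\times\Omega$.

Up to a gradient, the capillary force equals $-\mathcal K\alpha\operatorname{div}(\nabla\phi\otimes\nabla\phi)$. Thus (1.1)–(1.2) reads

$$
\partial_tU+\mathcal AU+\mathcal B(U)=(0,0,z),\tag{2.1}
$$

where

$$
\begin{aligned}
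\mathcal AU&=\big(mA_N(\alpha A_N\phi-\phi+l_{\rm c}\theta),\ \nu A_Su-P((\alpha_2\phi+\alpha_3\theta)g),\ \kappa A_N\theta-g\cdot u\big),\\
\mathcal B(U)&=\big(u\cdot\nabla\phi+mA_N\phi^3,\ P\operatorname{div}(u\otimes u+\mathcal K\alpha\nabla\phi\otimes\nabla\phi),\ u\cdot\nabla h\big).
\end{aligned}
$$

A weak solution is a solution of (2.1) in $\mathcal W(J)$. We put $\mathcal L_U=-\mathcal A-{\rm D}\mathcal B(U)$ and use the following results of [19].

**(P1)** (Theorems 3.2 and 3.3.) For initial data in $\mathcal H$ and $z\in L^2(J;X)$ there is a unique weak solution. The solution map into $\mathcal W(J)$ is Lipschitz on bounded sets.

**(P2)** (Theorem 3.4.) For initial data in $Y^2\times V\times Y$, the solution lies in $\mathcal S(J)$, with a bound that is uniform on bounded sets of data and sources. Hence every weak solution is of class $\mathcal S$ away from its initial time. In particular, $\theta(\cdot,x_*)$ is defined and locally square integrable there.

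**(P3)** (Lemma 4.5 and Theorem 4.1.) The map $\mathcal B:\mathcal W(J)\to L^2(J;\mathcal V')$ is a continuous polynomial. For $U\in\mathcal W(J)$ and $G\in L^2(J;\mathcal V')$, the equation $\partial_tr-\mathcal L_Ur=G$ with zero initial value has a unique solution in $\mathcal W(J)$. It satisfies $\|r\|_{\mathcal W}\le c\|G\|_{L^2(\mathcal V')}$, uniformly for bounded $U$.

Pair $\mathcal V'$ with $\mathcal V$ by $\langle G,U\rangle=\langle G_1,(I+A_N)\phi\rangle+\langle G_2,u\rangle+\lambda_0\langle G_3,h\rangle$. This extends an equivalent inner product on $\mathcal H$. For large $\lambda_0$, Young's inequality gives

$$
\operatorname{Re}\langle\mathcal AU,U\rangle\ge c_0\|U\|_{\mathcal V}^2-c\|U\|_{\mathcal H}^2,\qquad c_0>0.
$$

Taking real and imaginary parts in the resolvent equation, we find that

$$
R_N:=iN(iN+\mathcal A)^{-1}\quad\text{is uniformly bounded on }\mathcal H\text{ for large real }N.\tag{2.2}
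$$

## 3. Analysis of the State Equation

### 3.1. Time regularity and spatial analyticity

We use the parameter method of Angenent [3] and of Escher, Prüss and Simonett [7].

**Lemma 3.1.** *Let $U\in\mathcal S(J)$ solve (2.1) with $z\in L^2(J;X)$.*

(a) *For fixed initial data, the solution in $\mathcal S(J)$ depends continuously on $z$.*

(b) *If $z\in C^n(\overline J;X)$ and $J'\Subset J$, then $\|\partial_t^jU\|_{\mathcal S(J')}\le c(1+\|z\|_{C^n(X)})^j$ for $1\le j\le n$. The constant is uniform for $U$ in a compact subset of $\mathcal S(J)$.*

(c) *If $z=0$ in $J\times B$ for an open set $B\subset\Omega$, then $U(t)$ is real analytic in $B$ for every $t\in\overline J$ after the initial time.*

*Proof.* Translate time so that $J$ starts at $0$. The map $U\mapsto(\partial_tU+\mathcal AU+\mathcal B(U),U(0))$ is a continuous polynomial from $\mathcal S(J)$ into $L^2(J;X\times H\times X)\times(Y^2\times V\times Y)$. The principal part of its linearization is

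$$
(\psi,w,\eta)\mapsto(\partial_t\psi+m\alpha A_N^2\psi+ml_{\rm c}A_N\eta,\ \partial_tw+\nu A_Sw,\ \partial_t\eta+\kappa A_N\eta).
$$

This operator is triangular, with nonnegative self-adjoint spatial operators on the diagonal. Together with the initial trace, it is therefore an isomorphism. The remaining terms are of lower order and compact by the Aubin–Lions lemma. The full linearization is injective by (P3), hence an isomorphism. The implicit function theorem gives (a).

On a slightly shorter interval, $U^\lambda(t)=U((1+\lambda)t)$ solves

$$
\partial_tU^\lambda+(1+\lambda)\big[\mathcal AU^\lambda+\mathcal B(U^\lambda)-(0,0,z((1+\lambda)t))\big]=0.
$$

Thus $\lambda\mapsto U^\lambda\in\mathcal S$ is of class $C^n$ near $0$, and its $j$th derivative at $0$ is $t^j\partial_t^jU$. Differentiating the equation $j$ times and inverting the linearization gives (b) by induction.

For (c), take $\chi\in C_c^\infty(B)$ equal to $1$ near a given point, and put $\Phi(t,x)=x+t\chi(x)a$ for small $a\in\mathbb R^2$. Define

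$$
U^a=\big(\phi\circ\Phi,\ (\det{\rm D}\Phi)({\rm D}\Phi)^{-1}u\circ\Phi,\ h\circ\Phi\big).
$$

The middle component is solenoidal, and the boundary and initial conditions are unchanged. Compose the equations with $\Phi$. Multiply the momentum equation by ${\rm D}\Phi^\top$, which turns the pressure term into a gradient, and apply $P$. Since $z\circ\Phi=z$, the resulting equation is analytic in $(a,U^a)\in\mathbb R^2\times\mathcal S(J)$ for small $a$. It reduces to (2.1) at $a=0$.

By the analytic implicit function theorem and uniqueness, $a\mapsto U^a$ is analytic. On a small disc $B'$ about the given point, $U^a(t,x)=U(t,x+ta)$. Hence $\|\partial_x^\beta U(t)\|_{L^2(B')}\le c_t^{|\beta|+1}\beta!$ for $t>0$, which proves (c). ∎

### 3.2. Interior estimates

The next lemma requires no time regularity of the source. This will give estimates that are uniform in the frequency. Equations in $J\times\Omega$ are understood in distributions, with solenoidal test fields in the velocity component.

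**Lemma 3.2.** (a) *If solutions $U$ of (2.1) are bounded in $\mathcal S(J)$ and their sources are bounded in $\mathcal C(J)$, then they are bounded in $\mathcal C(J)$.*

(b) *Let $\mathcal L$ be $\mathcal L_U$, or an average of such operators, with $U$ in a bounded subset of $\mathcal C(J)$. Let $r\in L^\infty(J;\mathcal H)$ satisfy $\partial_tr-\mathcal Lr=G\in\mathcal C(J)$ in $J\times\Omega$. Then every seminorm of $r$ in $\mathcal C(J)$ is bounded by a constant times the sum of $\|r\|_{L^\infty(\mathcal H)}$ and a seminorm of $G$.*

*Proof.* We begin with (b). Suppose that $r=(\psi,w,\eta)$ is locally in $L^\infty(H^{s+1}\times H^s\times H^s)$, as is the case for $s=0$. Take the curl of the velocity equation, and multiply $\psi$, $\operatorname{curl}w$ and $\eta$ by a space-time cutoff. We obtain equations on $\mathbb R^2$ for the operators $\partial_t+m\alpha\Delta^2$, $\partial_t-\nu\Delta$ and $\partial_t-\kappa\Delta$. Their right-hand sides, including the commutators, lie in $L^\infty(H^{s-2})$, $L^\infty(H^{s-2})$ and $L^\infty(H^{s-1})$.

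In these norms, Duhamel's formula gains any number of derivatives less than $4$, $2$ and $2$, respectively. Since $\operatorname{div}w=0$, elliptic regularity recovers $w$ from its curl. Hence $s$ can be replaced by $s+\frac12$, and iteration proves (b).

For (a), start with $s=1$. Locally $H^s\cdot H^s\subset H^{s-1/4}$ for $s\ge1$, so the right-hand sides lose at most one quarter of a derivative more. The same iteration applies. ∎

## 4. Linearized System and Response to the Probing Signal

An *experiment* consists of a configuration with $\overline D\subset\Omega$ and a weak solution $U$ on $(t_0,t_2)$ with $z=\varepsilon z_*$. We continue $U$ beyond $t_2$ with zero source, and fix an interval $J$ with $[t_1,t_2]\subset J\Subset(t_0,\infty)$.

Let $U_k$ be the solution that equals $U$ for $t\le t_1$ and is driven by $\varepsilon$ times the first $k-1$ terms of (1.3). These partial sums are bounded in $C^3$ in time with values in $C^\infty(\mathbb R^2)$. Their $C^n$ norms are $O(N_{k-1}^n)$, and $N_{k-1}\le\log N_k$. Apply Lemmas 3.1 and 3.2 on a slightly larger interval, to (2.1) and to its time derivatives. This gives:

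**(B1)** $U_k$ is bounded in $L^\infty(J;Y^4\times D(A_S)\times Y^2)$, and $\partial_t^jU_k$ is bounded in $\mathcal C(J)$ for $j\le3$. The same regularity holds for $U$.

**(B2)** For every $j$, each seminorm of $\partial_t^jU_k$ in $\mathcal C(J)$ is bounded by a constant times a power of $\log N_k$.

We abbreviate $N=N_k$ and $\mathcal L_k=\mathcal L_{U_k}$. Let $\mathcal T_kG$ be the solution $\rho$ of

$$
\partial_t\rho+iN\rho-\mathcal L_k\rho=G
$$

on $J$ with zero initial value. Then $e^{iNt}\mathcal T_kG$ is the linear response to $e^{iNt}G$.

**Lemma 4.1.** *Suppose that $G_k=0$ for $t\le t_1$, and that $G_k$ and $\partial_tG_k$ are bounded in $L^\infty(J;\mathcal H)\cap\mathcal C(J)$. Then $\sigma_k:=iN\mathcal T_kG_k-G_k$ is bounded in $\mathcal C(J)$. Moreover, $\sigma_k$ and $e^{2iNt}\sigma_k$ tend to zero in distributions.*

*Proof.* The function $r=e^{iNt}(iN\mathcal T_kG_k-R_NG_k)$ has zero initial value and satisfies

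$$
\partial_tr-\mathcal L_kr=-e^{iNt}\big({\rm D}\mathcal B(U_k)R_NG_k+R_N\partial_tG_k\big).
$$

By (B1), the functions $\phi_k$, $\nabla\phi_k$, $u_k$ and $h_k$ are uniformly bounded. Writing the convection terms in divergence form, we see that ${\rm D}\mathcal B(U_k):\mathcal H\to\mathcal V'$ is uniformly bounded. By (2.2) and (P3), $r$ is bounded in $L^\infty(J;\mathcal H)$, and hence so is $\sigma_k$.

In $J\times\Omega$, the function $s_k=e^{iNt}\sigma_k$ solves

$$
\partial_ts_k-\mathcal L_ks_k=e^{iNt}(\mathcal L_kG_k-\partial_tG_k).
$$

Lemma 3.2 shows that it is bounded in $\mathcal C(J)$. The equation also shows that its pairing with a fixed test triple is locally Lipschitz in time, uniformly in $k$. Integration by parts in time gives $e^{\mp iNt}s_k\to0$ against such triples. Since solenoidal test fields are dense in $H$, the assertion follows. ∎

We now compute the first terms of the response. Put

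$$
\ell:=ml_{\rm c},\qquad \kappa_1:=\kappa+\ell l_{\rm h},\qquad W:=m(3\phi^2-1)+\kappa_1.
$$

For $d\in C_c^\infty(D)$, let $e_0=(0,0,d)$ and $e_1=\mathcal L_Ue_0=(\psi_1,w_1,h_1)$. With $\theta_1=h_1+l_{\rm h}\psi_1$, we have

$$
\psi_1=\ell\Delta d,\qquad w_1=\alpha_3P(dg),\qquad h_1=\kappa\Delta d-u\cdot\nabla d,\qquad \theta_1=\kappa_1\Delta d-u\cdot\nabla d.\tag{4.1}
$$

Suppose that $d=\Delta b$ with $b\in C_c^\infty(D)$. The identity $\Delta=\nabla\operatorname{div}+\nabla^\perp\operatorname{curl}$ gives $w_1=\alpha_3\nabla^\perp(\nabla b\times g)$, so $e_1$ has compact support in $D$. In this case we define $e_2=\mathcal L_Ue_1-\partial_te_1=(\psi_2,w_2,h_2)$. Explicitly,

$$
\begin{aligned}
\psi_2&=\ell\big[-m\alpha\Delta^4b+\Delta(W\Delta^2b)-u\cdot\nabla\Delta^2b-\Delta(u\cdot\nabla\Delta b)\big]-w_1\cdot\nabla\phi,\\
w_2&=P\big[\nu\Delta w_1-\operatorname{div}(u\otimes w_1+w_1\otimes u)\\
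&\qquad\quad-\mathcal K\alpha\operatorname{div}(\nabla\phi\otimes\nabla\psi_1+\nabla\psi_1\otimes\nabla\phi)+(\alpha_2\psi_1+\alpha_3\theta_1)g\big],\\
h_2&=\kappa\Delta\theta_1-u\cdot\nabla h_1-w_1\cdot\nabla h+g\cdot w_1+\partial_tu\cdot\nabla\Delta b.
\end{aligned}\tag{4.2}
$$

The scalar components of $e_1$ and $e_2$ vanish outside $D$.

An *observable* $O$ is a polynomial in finitely many spatial derivatives of the components of $U$, evaluated at finitely many points of $\Omega$. Along the experiment we set

$$
\mathfrak D^1_dO:={\rm D}O(U)e_1,\qquad \mathfrak D^2_bO:={\rm D}O(U)e_2.
$$

These are continuous functions of time. The following result allows one experiment to be used repeatedly.

**Theorem 4.2.** *Consider two experiments with the same source, and an observable for each. If $O(U)=\tilde O(\tilde U)$ on an open interval $J'\subset(t_1,t_2)$, then*

$$
\mathfrak D^1_dO=\tilde{\mathfrak D}^1_d\tilde O\quad\text{and}\quad\mathfrak D^2_bO=\tilde{\mathfrak D}^2_b\tilde O\qquad\text{on }J'
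$$

*for all $d,b\in C_c^\infty(D)$.*

*Proof.* By density, we may assume that $d\in\mathcal D$, and that $d=\Delta b$ with $b\in\mathcal D$ for the second identity. Let $n=1$ in the first case and $n=2$ in the second. Fix $\chi\in C_c^\infty(J')$ and one of the cutoffs $\zeta$ equal to $1$ near $\operatorname{supp}\chi$. Let $k\to\infty$ through the indices with $(\zeta_k,d_k)=(\zeta,d)$. We claim that

$$
\frac{2N^4}{\varepsilon}\int\chi e^{-iNt}O(U)\,{\rm d}t=\sum_{j=0}^n(iN)^{-j-1}\int\chi\,{\rm D}O(U)e_j\,{\rm d}t+o(N^{-n-1}).\tag{4.3}
$$

The left-hand side is the same in both experiments. So (4.3) implies that the coefficients agree, and the theorem follows because $\chi$ is arbitrary.

Step 1. *Linearization.* The terms of (1.3) after the $k$th sum to $O(e^{-N})$ in every spatial $C^j$ norm. By (P1) and Lemma 3.2(b), $U-U_k=O(N^{-4})$ in $\mathcal W(J)\cap\mathcal C(J)$. Put $\rho=\mathcal T_k(\zeta e_0)$. The remainder

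$$
U-U_k-\varepsilon N^{-4}\operatorname{Re}(e^{iNt}\rho)
$$

solves the system linearized at $U_k$. Its source consists of the tail of (1.3) and terms at least quadratic in $U-U_k$. By (P3) and Lemma 3.2(b), the remainder is $O(N^{-8})$ in $\mathcal C(J)$.

By (B2) and repeated integration by parts, $\int\chi e^{-iNt}O(U_k)\,{\rm d}t$ decays faster than every power of $N$. Taylor's formula shows that the left-hand side of (4.3) equals

$$
\int\chi\,{\rm D}O(U_k)\big[\rho+e^{-2iNt}\overline\rho\,\big]\,{\rm d}t+O(N^{-4}).\tag{4.4}
$$

Step 2. *Expansion of the response.* Let $f_0=\zeta e_0$ and $f_{j+1}=\mathcal L_kf_j-\partial_tf_j$ for $j<n$. For $j<n$, the function $f_j$ is smooth with compact support in $(t_1,t_2)\times D$. Uniqueness therefore gives

$$
iN\mathcal T_kf_j=f_j+\mathcal T_kf_{j+1}.
$$

By (B1), Lemma 4.1 applies to $f_n$. Consequently,

$$
\rho=\sum_{j=0}^n(iN)^{-j-1}f_j+(iN)^{-n-1}\sigma_k,\tag{4.5}
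$$

with $\sigma_k$ as in that lemma.

Step 3. *Passage to the limit.* Insert (4.5) into (4.4). The terms containing $e^{-2iNt}f_j$ are negligible by (B2). The terms containing $\sigma_k$ or $e^{-2iNt}\overline{\sigma_k}$ are $o(N^{-n-1})$. Indeed, boundedness in $\mathcal C(J)$ and convergence in distributions imply that every spatial derivative, at every fixed point, converges weakly in time.

On $\operatorname{supp}\chi$, the function $f_j$ is given by the formula for $e_j$ with $U_k$ in place of $U$. Replacing $U_k$ by $U$ changes the integrals with $j=0,1$ by $O(N^{-4})$. It changes the integral with $j=2$ by $o(1)$, since $\partial_tU_k\to\partial_tU$ in $\mathcal C(J)$ by (B1) and interpolation. This proves (4.3). ∎

We shall also use the case $\tilde O=0$: if an observable vanishes on $J'$, so do its derivatives $\mathfrak D^1_dO$ and $\mathfrak D_b^2O$.

## 5. Analysis of the Identification Problem

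Assume the hypotheses of Theorem 1.1. A quantity is called *recovered* if it has the same value in both experiments. Put

$$
\vartheta:=\theta-g\cdot x,\qquad \xi(t):=\nabla\vartheta(t,x_*).
$$

Near $x_*$, the system gives

$$
\partial_t\vartheta=\kappa\Delta\theta+ml_{\rm h}\Delta\mu-u\cdot\nabla\vartheta.\tag{5.1}
$$

Let $O_\beta$ be the observable obtained by applying $\partial_x^\beta$ to the right-hand side and evaluating at $x_*$. Thus $O_\beta(U)=\partial_t\partial_x^\beta\vartheta(t,x_*)$. Writing $a_d:=P(dg)$, we obtain from (4.1) and (4.2) that

$$
\mathfrak D^1_dO_\beta=-\alpha_3\,\partial_x^\beta(a_d\cdot\nabla\vartheta)(t,x_*),\qquad \mathfrak D^2_bO_0=-\xi\cdot w_2(t,x_*).\tag{5.2}
$$

### 5.1. Identification of the container

We identify $\mathbb R^2$ with $\mathbb C$. For $\tau\in\mathbb R^2$, let $q_\tau$ solve $-\Delta q_\tau=\operatorname{div}(\tau\delta_{x_*})$ with $\partial_nq_\tau=0$, and put $v_\tau=\nabla q_\tau$ in $\Omega\setminus\{x_*\}$. Green's formula gives

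$$
\tau\cdot(Pf)(x_*)=\int_Df\cdot v_\tau\,{\rm d}x,\qquad f\in C_c^\infty(D)^2.\tag{5.3}
$$

The flux of $v_\tau$ vanishes on each component of $\Gamma$ and around $x_*$. Hence $q_\tau=\operatorname{Re}F_\tau$, where $F_\tau$ is holomorphic in $\Omega\setminus\{x_*\}$ and smooth up to $\Gamma$. Its principal part at $x_*$ is $-\tau/(2\pi(x-x_*))$, and $\operatorname{Im}F_\tau$ is constant on each component of $\Gamma$. Note that $g\cdot v_\tau=\operatorname{Re}(gF_\tau')$.

Let $\mathbb S$ be the space of real symmetric trace-free $2\times2$ matrices.

**Lemma 5.1.** (a) *The map $d\mapsto(a_d(x_*),\nabla a_d(x_*))$ takes $C_c^\infty(D)$ onto $\mathbb R^2\times\mathbb S$.*

(b) *The set of times with $\xi(t)\neq0$ is open and dense in $(t_1,t_2)$.*

*Proof.* Near $x_*$, the field $a_d$ is the gradient of a harmonic function, so the map takes values in $\mathbb R^2\times\mathbb S$. As in (5.3), a nonzero functional on this space is represented by $d\mapsto\int d\operatorname{Re}(gF')\,{\rm d}x$, where $F$ is holomorphic in $\Omega\setminus\{x_*\}$ and has a pole of order one or two. If the functional annihilated the range, $F'$ would be constant in $D$, hence in $\Omega\setminus\{x_*\}$. This contradiction proves (a).

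Suppose that $\xi=0$ on an open interval $J'$. Assume inductively that all spatial derivatives of $\vartheta$ of orders $1,\dots,n$ vanish on $J'\times\{x_*\}$. For $|\beta|=n$, we then have $O_\beta(U)=0$ on $J'$. Theorem 4.2 and (5.2) give

$$
a_d(x_*)\cdot\nabla\partial_x^\beta\vartheta(t,x_*)=0\qquad\text{for all }d.
$$

By (a), the derivatives of order $n+1$ vanish as well.

By Lemma 3.1(c), $\vartheta(t)$ is therefore constant on the connected set $\Omega\setminus\overline D$ for $t\in J'$. The condition $\partial_n\theta=0$ then gives $g\cdot n=0$ on all of $\Gamma$, which is impossible. Openness follows from the continuity of $\xi$. ∎

**Theorem 5.2.** *We have $\Omega=\tilde\Omega$, $\alpha_3=\tilde\alpha_3$, and $\xi=\tilde\xi$ on $(t_1,t_2)$.*

*Proof.* Step 1. *A common dipole flow.* The observable $O_0$ is recovered, since it is the time derivative of the reading. By Theorem 4.2 and (5.2), the quantity

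$$
\alpha_3\,a_{d'}(x_*)\cdot\xi(t)\tag{5.4}
$$

is recovered for every $d'\in C_c^\infty(D)$. Its time derivative is a linear combination of the $O_\beta$ with $|\beta|=1$. A second application of Theorem 4.2 recovers

$$
a_{d'}(x_*)\cdot\tau_d,\qquad\text{where }\tau_d:=\alpha_3^2\,\nabla(a_d\cdot\nabla\vartheta)(t,x_*).
$$

By (5.3), $\operatorname{Re}(gF'_{\tau_d})=\operatorname{Re}(g\tilde F'_{\tilde\tau_d})$ in $D$. Let $G$ be the component of $\Omega\cap\tilde\Omega$ containing $D$ and $x_*$. Then $g(F'_{\tau_d}-\tilde F'_{\tilde\tau_d})$ is a purely imaginary constant on $G\setminus\{x_*\}$. Comparing the poles gives $\tau_d=\tilde\tau_d$.

Fix a time with $\xi(t)\neq0$. If $a_d(x_*)=0$ and $\nabla a_d(x_*)=S$, then $\tau_d=\alpha_3^2S\xi$. By Lemma 5.1(a), the vectors $\tau_d$ therefore fill $\mathbb R^2$. Thus $g(F'_\tau-\tilde F'_\tau)=ic(\tau)$ for all $\tau$, where $c:\mathbb R^2\to\mathbb R$ is linear. Choose $\tau\neq0$ with $c(\tau)=0$. After adding a constant, $F_\tau=\tilde F_\tau$ on $G\setminus\{x_*\}$.

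Step 2. *Equality of the domains.* We use a planar form of the classical uniqueness argument for insulating obstacles. Suppose that the open set $B=\Omega\setminus\overline G$ is nonempty. Each point of $\partial B$ lies on $\Gamma$ or on $\partial G\cap\tilde\Gamma$, and on the latter set $F_\tau=\tilde F_\tau$ by continuity. Hence $\operatorname{Im}F_\tau$ takes finitely many values on $\partial B$.

By the open mapping theorem, $F_\tau(B)$ is a nonempty bounded open set whose boundary lies in finitely many horizontal lines. This is impossible, because every horizontal line meeting the set also meets its boundary. Therefore $\Omega\subset\overline G$, and likewise $\tilde\Omega\subset\overline G$. The two smooth domains have the same closure, so they are equal.

Step 3. *The buoyancy coefficient.* Now $a_d=\tilde a_d$. By Lemma 5.1(a), (5.4) gives $\alpha_3\xi=\tilde\alpha_3\tilde\xi$, while $\tau_d=\tilde\tau_d$ gives $\alpha_3^2\xi=\tilde\alpha_3^2\tilde\xi$. Evaluating at a time with $\xi\neq0$ yields $\alpha_3=\tilde\alpha_3$, and then $\xi=\tilde\xi$. ∎

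### 5.2. Identification of the constants and the state

We separate the terms of (4.2) by their differential order in $b$. For $x\in D$ and a unit vector $\eta$, take $b=\chi e^{i\lambda\eta\cdot x}$, where $\chi\in C_c^\infty(D)$ equals $1$ near the point $x$, and let $\lambda\to\infty$. A linear expression in $b$ has *order at most $n$* if its value at $x$ is $O(\lambda^{n+1/2})$. By interior Schauder estimates, $P$ counts as an operator of order zero in the expressions below.

*Proof of Theorem 1.1.* In Steps 1–4 we work in $J'\times D$, where $J'\subset(t_1,t_2)$ is any open interval on which $\xi\neq0$. By Theorem 5.2, the fields $v:=v_{\xi(t)}$ and $S:=\nabla v\in\mathbb S$ are recovered. Since $F_\xi$ has a pole, $S(t,\cdot)$ has only isolated zeros.

Step 1. *An observable inside the heater.* By Theorem 4.2 and (5.2), $\xi\cdot w_2(t,x_*)$ is recovered for every $b$. We compute it from (4.2) and (5.3). As $v$ is harmonic in $D$, the terms $\nu\Delta w_1$, $\alpha_2\psi_1g$ and $\alpha_3\kappa_1(\Delta d)g$ contribute nothing. Thus

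$$
\xi\cdot w_2(t,x_*)=\int_D2Su\cdot w_1+2\mathcal K\alpha S\nabla\phi\cdot\nabla\psi_1-\alpha_3(g\cdot v)\,u\cdot\nabla\Delta b\,{\rm d}x=\int_DbE\,{\rm d}x,
$$

where

$$
E:=-2\mathcal K\alpha\ell\,\Delta^2(S:\nabla^2\phi)+2\alpha_3\nabla\operatorname{curl}(Su)\times g+\alpha_3\Delta(u\cdot Sg).\tag{5.5}
$$

Hence $E(t,x)$ is recovered for every $x\in D$. It is an observable, because $S$ is linear in $\xi$. The scalar components of $e_1$ and $e_2$ vanish near $x_*$, so $\mathfrak D^1$ and $\mathfrak D^2$ annihilate $\xi$ and $S$.

Step 2. *The velocity.* By (4.1),

$$
\mathfrak D^1_{\Delta b}E=-2\mathcal K\alpha\ell^2\Delta^2(S:\nabla^2\Delta^2b)+(\text{order at most }4).
$$

At a point where $S\neq0$, we have $\eta\cdot S\eta\neq0$ for an open set of directions $\eta$. The coefficient of $\lambda^{10}$ therefore recovers $\mathcal K\alpha\ell^2$.

The field $w_2$ has order at most $6$, and $E$ contains at most two derivatives of $u$. By (4.2),

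$$
\begin{aligned}
\mathfrak D^2_bE={}&-2\mathcal K\alpha\ell^2\Delta^2\Big(S:\nabla^2\big[-m\alpha\Delta^4b+\Delta(W\Delta^2b)-u\cdot\nabla\Delta^2b-\Delta(u\cdot\nabla\Delta b)\big]\Big)\\
&+(\text{order at most }8).
\end{aligned}
$$

Subtract the same formula for the second experiment. The coefficient of $\lambda^{14}$ recovers $m\alpha$, after which the terms containing $\Delta^4b$ cancel exactly. The coefficient of $\lambda^{12}$ then gives $W=\tilde W$ wherever $S\neq0$, hence throughout $D$. The terms containing $W$ now cancel exactly, and the coefficient of $\lambda^{11}$ gives

$$
(\eta\cdot S\eta)\,(u-\tilde u)\cdot\eta=0.
$$

Consequently $u=\tilde u$ in $J'\times D$.

Step 3. *The phase and six constants.* Since the observable $W(t,x)$ is recovered, so is $\mathfrak D^1_dW=6m\ell\phi\,\Delta d$. Hence $m\ell\phi$ is recovered. Applying $\mathfrak D^1_d$ again recovers $m\ell^2$, and therefore $\varrho:=\phi/\ell$.

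Put $\gamma:=\ell l_{\rm h}-m$. The Cahn–Hilliard equation reads

$$
\partial_t\varrho+u\cdot\nabla\varrho+m\alpha\Delta^2\varrho-m\ell^2\Delta\varrho^3=Z,\qquad Z:=\Delta(h+\gamma\varrho).
$$

Thus the observable $Z(t,x)$ is recovered, and so is

$$
\mathfrak D^2_bZ=\Delta h_2+\gamma\,\Delta(\psi_2/\ell).
$$

By (4.2), the expression $\Delta(\psi_2/\ell)$ is already recovered, and its leading term is $-m\alpha\Delta^5b$. On the other hand,

$$
\Delta h_2=\kappa\kappa_1\Delta^4b+(\text{order at most }7).
$$

The coefficients of $\lambda^{10}$ and then of $\lambda^8$ recover $\gamma$ and $\kappa\kappa_1$.

The identity $W=3m\ell^2\varrho^2+\kappa+\gamma$ now recovers $\kappa$. We obtain successively $\kappa_1$, then $\ell l_{\rm h}=\kappa_1-\kappa$, then $m=\ell l_{\rm h}-\gamma$, and then $\ell>0$ from $m\ell^2$. This determines $l_{\rm c}$, $l_{\rm h}$, $\alpha$ and $\mathcal K$. Moreover, $\phi=\ell\varrho$ and $\Delta\theta=Z+m\Delta\varrho$ are recovered in $J'\times D$.

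Step 4. *The viscosity and the compositional buoyancy.* The vorticity $\omega=\operatorname{curl}u$ satisfies

$$
\partial_t\omega+u\cdot\nabla\omega-\nu\Delta\omega=-\mathcal K\alpha\nabla\Delta\phi\times\nabla\phi+\nabla(\alpha_2\phi+\alpha_3\theta)\times g.
$$

Apply $\Delta$ and subtract the equations of the two experiments. We find that the observable

$$
M:=(\nu-\tilde\nu)\Delta^2\omega+(\alpha_2-\tilde\alpha_2)\nabla\Delta\phi\times g
$$

vanishes in $J'\times D$ along the first experiment. Hence $\mathfrak D^2_bM=0$. By (4.2),

$$
\mathfrak D^2_bM=-\alpha\ell\,\nabla\Delta^5b\times\big[(\nu-\tilde\nu)\mathcal K\nabla\phi+(\alpha_2-\tilde\alpha_2)mg\big]+(\text{order at most }10).
$$

The bracket must vanish. Its components are observables, and applying $\mathfrak D_d^1$ gives $(\nu-\tilde\nu)\nabla\Delta d=0$ for every $d$. Thus $\nu=\tilde\nu$, and then $\alpha_2=\tilde\alpha_2$. We have proved that $\Lambda=\tilde\Lambda$.

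Step 5. *Continuation to the container.* By Lemma 5.1(b), the equalities

$$
\phi=\tilde\phi,\qquad u=\tilde u,\qquad\Delta\theta=\Delta\tilde\theta\qquad\text{in }D
$$

hold for a dense set of times in $(t_1,t_2)$. By continuity they hold at $t_1$. The source vanishes on $(t_0,t_1)$, so both states at $t_1$ are analytic in $\Omega$ by Lemma 3.1(c). The equalities at $t_1$ therefore extend to $\Omega$.

The function $\theta(t_1)-\tilde\theta(t_1)$ is harmonic, and it belongs to $Y^2$ by Lemma 3.1(b). Hence it is constant, and the reading at $x_*$ shows that the constant is zero. Thus $U(t_1)=\tilde U(t_1)$, and (P1) completes the proof. ∎

### 5.3. Single-phase flows

Deleting $\phi$, $\mu$ and all terms containing them from (1.1)–(1.2) gives the Oberbeck–Boussinesq system with insulated walls and the adiabatic term $g\cdot u$.

**Theorem 5.3.** *For this system, with known $\nu,\kappa>0$ and known $\alpha_3\neq0$, the hypotheses of Theorem 1.1 imply that $\Omega=\tilde\Omega$ and $(u,\theta)=(\tilde u,\tilde\theta)$ on $[t_1,t_2]\times\Omega$.*

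*Proof.* Properties (P1)–(P3) are classical for this system. Sections 3, 4 and 5.1, and Step 1 above, apply with the phase terms deleted. In particular, the last two terms of (5.5) form a recovered observable $E$.

In the interior, $P$ is a pseudodifferential operator whose principal symbol is the projection onto $\eta^\perp$. Hence $w_2-\tilde w_2$ is an operator of order $3$ in $b$, with leading term

$$
-2\alpha_3(i\lambda)^3\big((u-\tilde u)\cdot\eta\big)(g\cdot\eta^\perp)\,\eta^\perp e^{i\lambda\eta\cdot x}.
$$

Comparing the coefficients of $\lambda^5$ in $\mathfrak D_b^2E$ gives

$$
\big((u-\tilde u)\cdot\eta\big)(g\cdot\eta^\perp)\big[(g\cdot\eta)(\eta^\perp\cdot S\eta)-3(g\cdot\eta^\perp)(\eta\cdot S\eta)\big]=0.
$$

If $S\neq0$, the last two factors are nonzero near at least one of the two eigendirections of $S$. Thus $u=\tilde u$ in $D$, and the vorticity equation gives $\nabla(\theta-\tilde\theta)\times g=0$ there. As in Step 5, both identities hold throughout $\Omega$ at time $t_1$.

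Near a boundary point at which $n$ is neither parallel nor orthogonal to $g$, the difference $\theta(t_1)-\tilde\theta(t_1)$ is a function of $g\cdot x$. The Neumann condition makes it constant there. By analyticity and the reading at $x_*$, it vanishes in $\Omega$. ∎

## 6. Generic Heat Sources and Optimal Control

We return to the two-phase system and fix a configuration.

**Lemma 6.1.** *If $U_j(0)\rightharpoonup U(0)$ in $\mathcal H$ and $z_j\to z$ in $L^2(0,T;X)$, then for every $s\in(0,T)$ the solutions satisfy $U_j\to U$ in $C([s,T];\mathcal H)$ and $\theta_j(\cdot,x_*)\rightharpoonup\theta(\cdot,x_*)$ in $L^2(s,T)$.*

*Proof.* By (P1), the sequence is bounded in $\mathcal W(0,T)$. The Aubin–Lions lemma allows passage to the limit in (2.1), and uniqueness identifies the weak limit as $U$. By (P2), the sequence is also bounded in $\mathcal S(s,T)$. This space embeds compactly in $C([s,T];\mathcal H)$, and the reading is a bounded linear map from it into $L^2(s,T)$. ∎

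Adding a constant to $\theta$ maps solutions to solutions. Modulo this symmetry, solutions remain bounded.

**Lemma 6.2.** *If $z\in L^2_{\rm loc}([0,\infty);X)$ is periodic, then every weak solution satisfies $\sup_{t\ge0}\|U(t)-(0,0,\langle\theta(t)\rangle)\|_{\mathcal H}<\infty$.*

*Proof.* Write $\|\cdot\|$ for the $L^2$ norm, and put $f=h-g\cdot x-\langle h-g\cdot x\rangle$. Then

$$
\partial_tf+u\cdot\nabla f=\kappa\Delta\theta+z-\langle z\rangle,\qquad\nabla\theta=\nabla f+l_{\rm h}\nabla\phi+g.
$$

Test this equation with $f$ and the phase equation with $\phi$. The convection terms vanish, and we obtain

$$
\frac12\frac{\rm d}{{\rm d}t}(\|\phi\|^2+\|f\|^2)+m\alpha\|\Delta\phi\|^2+3m\|\phi\nabla\phi\|^2+\frac\kappa2\|\nabla f\|^2\le c(1+\|\nabla\phi\|^2+\|z\|^2).
$$

We have $\|\nabla\phi\|^2\le\|\phi\|\,\|\Delta\phi\|$. The compactness proof of Poincaré's inequality, applied to $\phi|\phi|$, gives $\|\phi\|_{L^4}^4\le c(\|\phi\nabla\phi\|^2+\langle\phi\rangle^4)$. Since $\langle\phi\rangle$ is conserved, it follows that $\|\phi\|$ and $\|f\|$ are bounded in time. Moreover, the integrals of $\|\nabla\phi\|^2+\|\phi\|_{L^4}^4$ over unit time intervals are uniformly bounded.

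In particular, $\|\theta-\langle\theta\rangle\|$ is bounded. Define

$$
\mathcal E=\mathcal K\int_\Omega\frac\alpha2|\nabla\phi|^2+\frac14(1-\phi^2)^2\,{\rm d}x+\frac12\|u\|^2+\frac{\mathcal Kl_{\rm c}}{2l_{\rm h}}\|\theta-\langle\theta\rangle\|^2.
$$

Testing (1.1) with $\mathcal K\mu$, $u$ and $\mathcal Kl_{\rm c}l_{\rm h}^{-1}(\theta-\langle\theta\rangle)$ gives $\mathcal E'+\nu\|\nabla u\|^2\le c(\|u\|+\|z\|)$. Therefore, for some $c_0>0$,

$$
\mathcal E'+c_0\mathcal E\le c\big(1+\|z\|^2+\|\nabla\phi\|^2+\|\phi\|_{L^4}^4\big).
$$

The right-hand side has uniformly bounded integrals over unit intervals, so $\mathcal E$ is bounded. ∎

*Proof of Theorem 1.2.* Step 1. *The generic set.* Fix rationals $0<s<s'<T$ and $n\in\mathbb N$. Let $\mathcal F_{s,s',n}$ be the set of $z\in Z_{\rm ad}$ for which there are two solutions with initial norms at most $n$, equal readings on $(s,s')$, and $\|U(s')-\tilde U(s')\|_{\mathcal H}\ge1/n$. This set is closed by Lemma 6.1.

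Its complement is dense. Indeed, choose a disc $D$ with $\overline D\subset\omega_{\rm h}\setminus\{x_*\}$ and times $s<t_0<t_1<t_2<s'$. Given $z\in Z_{\rm ad}$, replace it on $(t_0,t_2)$ by $\varepsilon z_*$. If $t_2-t_0$ and then $\varepsilon$ are small, the new source is admissible and close to $z$. By Theorem 1.1 and (P1), it does not belong to $\mathcal F_{s,s',n}$.

By Baire's theorem, the complement of the union of these sets is a dense $G_\delta$. For its elements, equality of the readings on $J$ implies equality of the states at every rational time in $J$. Continuity proves (i).

Step 2. *The determining node.* Subtract the same constant $\langle\theta(jT)\rangle$ from both temperatures, and consider the two solutions on $(jT,(j+1)T)$, translated to $(0,T)$. The difference $\langle\theta-\tilde\theta\rangle$ is constant in time. By Lemma 6.2, both sequences of initial data are therefore bounded in $\mathcal H$.

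By Lemma 6.1, every subsequence has a further subsequence converging to a pair of solutions with equal readings on $(0,T)$. These coincide at $T$ by (i). Hence $U(jT)-\tilde U(jT)\to0$ in $\mathcal H$. The Lipschitz estimate in (P1), applied on each period, proves (ii). ∎

The same compactness shows that finitely many inexact readings suffice for any prescribed accuracy.

**Corollary 6.3.** *Fix a configuration, and let $D$, $x_*$ and $z=\varepsilon z_*$ be as in Theorem 1.1. For all $R,\delta>0$, there are times $s_1,\dots,s_n\in(t_1,t_2)$ and $\eta>0$ with the following property. Any two solutions whose $\mathcal H$ norms at $t_0$ are at most $R$, and whose readings at these times differ by at most $\eta$, satisfy $\|U-\tilde U\|_{C([t_1,t_2];\mathcal H)}\le\delta$.*

*Proof.* Let $(s_j)$ be dense in $(t_1,t_2)$. If the assertion failed with $\eta=1/n$ for every $n$, Lemma 6.1 would give a limiting pair at distance at least $\delta$. The readings converge pointwise by Lemma 3.2(a), so the two limits have the same readings. This contradicts Theorem 1.1. ∎

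Finally, consider the optimal control problem of [19]. It consists in minimizing a tracking functional $j(y,z)$, with positive Tikhonov terms, over a box $Q_{\rm ad}$ of localized body forces and heat sources. The functional is continuous and weakly lower semicontinuous on the $L^2$ control space, and it attains its minimum [19, Theorem 6.1 and Lemma 6.2].

**Corollary 6.4.** *Suppose that $\Omega$ is known, that $y=0$ satisfies the constraints on the force, and that $a_{\rm h}<0<b_{\rm h}$. For each $\delta\in(0,T)$, there is a causal rule that selects a control in $Q_{\rm ad}$ from the readings $\theta(\cdot,x_*)|_{(0,\delta)}$, without knowledge of $\Lambda$ or of the initial state. For every $\Lambda$ and every finite-energy initial state, the cost of the selected control tends to $\min_{Q_{\rm ad}}j$ as $\delta\to0$.*

*Proof.* On $(0,\delta)$, use $y=0$ and $z=\varepsilon z_*$, with $t_1=\delta/2$, $t_2=\delta$ and $\overline D\subset\omega_{\rm h}\setminus\{x_*\}$. Choose $\varepsilon$ so that $z$ is admissible and $|z|\le1$. By Theorem 1.1, the readings determine $\Lambda$ and $U(\delta)$. They therefore determine the remaining optimal control problem on $(\delta,T)$, and we continue with one of its minimizers.

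The resulting cost is at most that of using the same initial segment followed by a fixed global minimizer of $j$. The latter control converges to that minimizer in $L^2$ as $\delta\to0$. Continuity of $j$ completes the proof. ∎
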